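\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pol}{\mathcal P}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\W}{\mathbf W}
\newcommand{\im}{\mathrm i}
\newcommand{\di}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{Clustering Intersecting Nonlinear Shapes in Polynomial Time
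with Dimension-Free Noise Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid nonlinear modeling is the task of segmenting data that lie
around several curved and possibly intersecting shapes. The existing
guarantees for local and multi-way methods require a sample size or a
running time exponential in the dimension of the shapes. This paper
introduces the Convex Extrapolation Clustering (CEC) algorithm, which
computes an affinity matrix by one semidefinite program. Our main
result concerns a fixed number of unknown shapes, each a
bounded-degree polynomial image of a product of Gaussian spaces,
spheres and rotation groups. If each shape is distinguished from each
other one by an approximate equation of bounded degree, then CEC
labels almost all points correctly, with time and sample size
polynomial in the ambient dimension. The admissible noise level
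depends neither on that dimension nor on the dimensions of the shapes,
and the shapes may meet tangentially. For polynomial images of
Gaussians we also tolerate a constant fraction of adversarial outliers
and estimate the equations of the shapes.
\end{abstract}

\noindent Keywords: Multi-manifold clustering, hybrid linear modeling,
affinity matrix, semidefinite programming, polynomial extrapolation,
curse of dimensionality

\section{Introduction}

In \emph{hybrid linear modeling} one segments data that concentrate
around a few flats. Chen and Lerman~\cite{CL} analyzed a solution
based on Govindu's multi-way clustering~\cite{Govindu}. It assigns an
affinity to every $d+2$ points, where $d$ is the dimension of the
flats, and it succeeds when these affinities are close to the
``perfect'' ones, which indicate membership in a common cluster. They
asked for an extension to other shapes, such as circles, parabolas and
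spheres. We call this problem \emph{hybrid nonlinear modeling}.

Four kinds of methods are relevant. \emph{Multi-way methods} can be
applied after a polynomial lift of the data~\cite{KSCC}. The order of
the affinity tensor is then essentially the dimension of the lifted
flats, and the cost of forming it is exponential in that order.
\emph{Local methods}~\cite{ACL,ALZ,GHL,ChenLi} treat general smooth
manifolds, and some of them resolve transversal intersections. They
need samples in small neighborhoods, hence exponentially many in $d$.
For example, the rate recently proved for the graph Laplacian estimator
of~\cite{ChenLi} is $N^{-1/(2.5d-1)}$, up to logarithms, for $N$
points. \emph{Algebraic methods} fit polynomials to the whole data set.
They segment flats~\cite{GPCA,FASC} and certain quadrics~\cite{RAS},
and they estimate algebraic sets~\cite{BKSW,GMSS}. Their stability,
where it is known, depends on condition numbers of the
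configuration~\cite{CGKMS}. Finally, \emph{sum-of-squares methods}
cluster Gaussians with a dimension-free separation~\cite{BDHKKK}. To
detect a single direction of small variance they need certificates of
anti-concentration, which are available only for special
distributions~\cite{BK,BKRTV}. We know of no published certificates of
polynomial size for the lifted distributions that curved shapes
produce. Even learning one polynomial image of a Gaussian is a
substantial problem, which is treated in~\cite{CLLZ} under smoothness
assumptions on the instance.

This paper gives an algorithm for noisy, intersecting, curved shapes
whose cost is polynomial in the dimension and whose noise tolerance is
independent of it. We are not aware of an earlier result of this kind.
We regard the number of shapes $K$ and the degrees of the polynomials
involved as known constants. The shapes, their dimensions, their
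parametrizations and their equations are unknown, and they need not be
generic.

The algorithm keeps the aim of~\cite{CL}, which is to approximate the
perfect affinities, but it needs only pairs of points. We call $\x$ and
$\y$ related if the value at $\y$ of every low-degree polynomial can be
\emph{stably} predicted from its derivatives at $\x$. Stability is a
single convex constraint on all the predictions together, and it is
tested on polynomials of higher degree. The justification has two
parts. Within a shape, stable predictions exist, with constants that do
not involve the dimension (Theorem~\ref{thm:extrapolation}). Between
different shapes they do not exist (Proposition~\ref{prop:cross}).
Maximizing the number of related pairs therefore yields nearly the
perfect affinity matrix (Theorems~\ref{thm:perturbation}
and~\ref{thm:main}, Corollary~\ref{cor:main}).

Some ingredients have precedents. Generalized PCA~\cite{GPCA} isolates
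one flat by differentiating the equations of the union at a data point,
and polynomial factorization recovers a factor from a Taylor expansion
of one branch~\cite{Kaltofen}. Joining two Gaussian vectors by a
rotation goes back to Maurey and Pisier~\cite{Pisier}, and
Kane~\cite{Kane} used interpolation along such rotations to study
polynomials.

Section~\ref{sec:background} states the problem and the extrapolation
theorem, and Section~\ref{sec:algorithm} describes the algorithm.
Section~\ref{sec:deterministic} analyzes it on an arbitrary data set,
and Section~\ref{sec:probabilistic} on sampled data.
Section~\ref{sec:conclusion} lists limitations and open questions. The
proofs are collected in the appendix.

\section{Background}\label{sec:background}

\subsection{Notation and Basic Definitions}

The data lie in $\R^D$, and $\Pol_t$ is the space of real polynomials
on $\R^D$ of degree at most $t$. For a probability measure $\mu$ we
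write $\norm f_{\mu,p}$ for the $L^p(\mu)$ norm and $\norm f_\mu$ for
the $L^2(\mu)$ norm. The image of a measure $\lambda$ under a map
$\varphi$ is $\varphi_*\lambda$.

The model below has five parameters $K,\kappa,s,\Gamma,w$, which we
call the \emph{model constants}. The letters $C$ and $c$ denote
positive numbers that depend only on them and may change from line to
line. They never depend on any dimension.

\subsection{The Problem of Hybrid Nonlinear Modeling}

\begin{definition}
A \emph{symmetric source} is a product of any finite number of
probability measures, each of which is the standard Gaussian measure on
some $\R^n$, the uniform measure on some sphere $S^{n-1}$, $n\ge2$, or
the Haar measure on some group $SO(n)\subset\R^{n\times n}$, $n\geq 2$.
A \emph{log-concave source} of dimension $n$ is a probability measure
on $\R^n$ with a log-concave density.

A probability measure $\mu$ on $\R^D$ is
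\emph{$(\kappa,\Gamma)$-regular} over a source $\lambda$ if
$\mu\le\Gamma\cdot\varphi_*\lambda$ for some polynomial map $\varphi$
of degree at most $\kappa$.
\end{definition}

Here $\kappa\geq 1$ and $\Gamma\geq 1$. With $\kappa\le2$, symmetric
sources already give flats, spheres, ellipsoids, paraboloids, tori,
balls, cubes, Stiefel and Grassmann manifolds, and matrices of bounded
rank, in all dimensions. The factor $\Gamma$ allows any bounded
density, and so any measurable piece of a shape that carries a fraction
$1/\Gamma$ of its mass. Noise is a part of $\varphi$. For instance,
adding independent Gaussian noise with an arbitrary covariance changes
neither $\kappa$ nor $\Gamma$.

\begin{problem}\label{prob}
Let $\mu_1,\dots,\mu_K$, $K\ge2$, be $(\kappa,\Gamma)$-regular
measures. Assume that for every ordered pair $k\ne l$ there is
$h_{kl}\in\Pol_s$ with
\begin{equation}\label{eq:separation}
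\norm{h_{kl}}_{\mu_k}\le\eps,\qquad
\norm{h_{kl}}_{\mu_l}\ge\rho,\qquad
\max_{1\le m\le K}\norm{h_{kl}}_{\mu_m}\le1 .
\end{equation}
Given independent samples $\x_1,\dots,\x_N$ from
$\mu=\sum_k\pi_k\mu_k$, where all $\pi_k\ge w>0$, partition them
according to the components that generated them.
\end{problem}

Thus $h_{kl}=0$ is an approximate equation of the $k$th shape that the
$l$th shape violates. The number $\eps$ is a least squares error, and
$\rho>0$ measures how different the shapes are. The last condition
in~\eqref{eq:separation} is a normalization. The polynomials $h_{kl}$
are not given, and they need not define the shapes.

\subsection{Polynomials on Regular Measures}

The following properties are standard for log-concave sources. They are
proved in Appendix~\ref{app:polys}.

\begin{lemma}\label{lem:polys}
Let $\mu\le\Gamma\nu$, with $\nu=\varphi_*\lambda$, be
$(\kappa,\Gamma)$-regular over a source of either kind, and let
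$f\in\Pol_t$, $t\geq1$.
\begin{enumerate}
\item For $2\le p<\infty$, both $\norm f_\nu$ and $\norm f_{\mu,p}$ are
at most $A\norm f_\mu$, where $A=A(t,p,\kappa,\Gamma)$.
\item If $\norm f_\mu>0$, then
$\mu(|f|\le\tau\norm f_\mu)\le\psi_t(\tau)$. The function $\psi_t$
depends only on $t,\kappa,\Gamma$ and tends to $0$ as $\tau\to0$. For
log-concave sources, including Gaussian ones, one can take
$\psi_t(\tau)=A(t,\kappa,\Gamma)\,\tau^{1/(\kappa t)}$.
\end{enumerate}
\end{lemma}

\subsection{Extrapolation Rules}

For the rest of the paper we fix
\begin{equation}\label{eq:parameters}
j=2\kappa s,\qquad q=1+(j+1)(K-1),\qquad r=qs,\qquad
P=\dim\Pol_r=\binom{D+r}{r}.
\end{equation}

\begin{definition}\label{def:rule}
An \emph{extrapolation rule} from $\x$ to $\y$ is a linear functional
$L$ on $\Pol_r$ such that
\begin{enumerate}
\item[(a)] $L(f)=0$ whenever all derivatives of $f$ of orders
$0,\dots,j$ vanish at $\x$;
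\item[(b)] $L(g)=L(1)\,g(\y)$ for every $g\in\Pol_s$.
\end{enumerate}
The number $L(1)$ is the \emph{weight} of the rule.
\end{definition}

The rules from $\x$ to $\y$ form a linear space. Taylor's formula gives
a rule of weight one for any two points, so the existence of a rule
carries no information. What matters is its size on $\Pol_r$. The next
theorem is the basis of our method (see
Appendix~\ref{app:extrapolation}).

\begin{theorem}\label{thm:extrapolation}
Let $\mu$ be $(\kappa,\Gamma)$-regular over a symmetric source. There
is a measurable family of rules $L_{\x,\y}$ from $\x$ to $\y$, almost
all of weight one, such that
\begin{equation}\label{eq:stable}
\iint L_{\x,\y}(f)^2\di\mu(\x)\di\mu(\y)\le B_1\norm f_\mu^2
\qquad\text{for all }f\in\Pol_r,
\end{equation}
with $B_1=C$. When $\Gamma=1$ one can take $B_1=e^2(2\kappa r)^{4j}$.

If the source is log-concave of dimension $n$ and $0<\beta<1$, then
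\eqref{eq:stable} holds with $B_1=C\,(n\log(e/\beta))^{2\kappa s}$ for
a family whose weights lie in $[0,1]$ and have mean at least $1-\beta$.
\end{theorem}

\begin{example}
Let $\mu$ be the standard Gaussian measure and $\kappa=s=1$. The Taylor
rule $f(\x)+\langle\nabla f(\x),\y-\x\rangle$ is not stable in high
dimension. It sends $f=\norm{\x}^2-D$, whose norm is $\sqrt{2D}$, to
about $-2D$. The rule of Theorem~\ref{thm:extrapolation} is
\[
L_{\x,\y}(f)=f(\x)+\langle\nabla f(\x),\y-\x\rangle
+\langle\y,\nabla^2f(\x)\,\y\rangle .
\]
The last term vanishes on $\Pol_1$ and cancels the large error. This is
why we allow more derivatives than Taylor's formula needs.
\end{example}

\section{Convex Extrapolation Clustering}\label{sec:algorithm}

The CEC algorithm (Algorithm~\ref{alg}) looks for rules between the
data points that satisfy the sample version of~\eqref{eq:stable} and
have the largest total weight. The weights serve as affinities.

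\begin{algorithm}
\caption{Convex Extrapolation Clustering (CEC)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Points $\x_1,\dots,\x_N\in\R^D$, integers $K,\kappa,s$, and a
tuning parameter $B\ge1$.
\ENSURE A partition of the points into $K$ clusters.
\STATE Form the quadratic form $M(f)=\frac1N\sum_a f(\x_a)^2$ on
$\Pol_r$.
\STATE Call a family of rules $L_{ab}$ from $\x_a$ to $\x_b$,
$a\neq b$, \emph{feasible} if all $|L_{ab}(1)|\le1$ and
\begin{equation}\label{eq:sdp}
\frac1{N^2}\sum_{a\ne b}L_{ab}(f)^2\le B\cdot M(f)
\qquad\text{for all }f\in\Pol_r .
\end{equation}
Find a feasible family for which $\sum_{a\ne b}L_{ab}(1)$ is within $1$
of its maximum.
\STATE Define $\W$ by $W_{ab}=|L_{ab}(1)|$ for $a\neq b$ and
$W_{aa}=1$.
\STATE Cluster the rows of $\W$ by $K$-median in the $\ell_1$ metric,
with centers among the rows, using a $6$-approximation
algorithm~\cite{Arya}.
\end{algorithmic}
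\end{algorithm}

Step~2 is a semidefinite program, and it is well conditioned for any
data. Indeed, \eqref{eq:sdp} forces the rules to vanish on the null
space of $M$. In an $M$-orthonormal basis of the quotient, each
$L_{ab}$ is a vector in an explicit subspace, and \eqref{eq:sdp} reads
$\sum L_{ab}L_{ab}^{T}\preceq BN^2\mathbf I$. Within the product of
these subspaces, the feasible set contains the ball of radius $1/2$
about the origin (this uses only $M(1)\le2$), and it lies in the ball
of radius $N\sqrt{BP}$. The ellipsoid method~\cite{GLS}, followed by a
slight shrinking toward the origin, therefore performs Step~2. In all,
CEC uses $\mathrm{poly}(N,P,\log B)$ operations on real numbers, where
$P\le(D+1)^r$ and $r=O(K\kappa s^2)$.

The program is invariant under invertible affine maps of $\R^D$. It
uses no distances or neighborhoods.

\section{Analysis of CEC on a General Data Set}\label{sec:deterministic}

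Nothing in this section is random. We take arbitrary points, a
partition of their indices into true clusters
$\mathrm I_1,\dots,\mathrm I_K$, and arbitrary polynomials
$h_{kl}\in\Pol_s$. The form $M$ in Step~1 may be replaced by any
positive semidefinite form on $\Pol_r$. As in~\cite{CL}, we compare the
affinities with ideal ones. The \emph{perfect matrix}
$\widetilde\W$ has $\widetilde W_{ab}=1$ when $a$ and $b$ belong to the
same cluster, and $\widetilde W_{ab}=0$ otherwise.

\subsection{Affinities between Different Clusters}

Put $H_k=\prod_{m\ne k}h_{mk}$. For $1\le i\le j+1$ the polynomial
$h_{kl}H_k^i$ belongs to $\Pol_r$, and its factors include an
approximate equation of every shape. We define the \emph{residual}
\[
\widehat\eps=\max_{k\ne l}\ \max_{1\le i\le j+1}\sqrt{M(h_{kl}H_k^i)} .
\]
Given $0<\tau\le1$, we call an index $a\in\mathrm I_k$
\emph{ambiguous} if $|h_{mk}(\x_a)|<\tau$ for some $m\ne k$. Such a
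point nearly satisfies an equation of another shape. Let $\zeta$ be the
fraction of ambiguous indices. The following bound is proved in
Appendix~\ref{app:cross}.

\begin{proposition}\label{prop:cross}
Every feasible family satisfies
\[
\frac1{N^2}\sum_{k\ne l}\ \sum_{a\in\mathrm I_k,\,b\in\mathrm I_l}
|L_{ab}(1)|\ \le\ \chi:=2\zeta+K2^{j+1}\sqrt B\,\widehat\eps\,\tau^{-q}.
\]
\end{proposition}

\subsection{The Perturbation Result}

We need the perfect matrix to be nearly attainable.

\begin{assumption}\label{ass}
There is a feasible family with $L_{ab}=0$ whenever $a$ and $b$ are in
different clusters, and with
$\sum_k\sum_{a\ne b\in\mathrm I_k}(1-L_{ab}(1))\le\beta N^2$.
\end{assumption}

The \emph{clustering error} is the fraction of mislabeled points under
the best matching of the computed clusters with the true ones. The next
theorem is proved in Appendix~\ref{app:perturbation}.

\begin{theorem}\label{thm:perturbation}
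Under Assumption~\ref{ass},
\[
\frac1{N^2}\sum_{a,b}|W_{ab}-\widetilde W_{ab}|\le
\delta:=\beta+N^{-2}+2\chi .
\]
If each true cluster has at least $w_0N$ points, then the clustering
error of CEC is at most $13\delta/w_0^2$.
\end{theorem}

\section{Probabilistic Analysis of CEC}\label{sec:probabilistic}

\subsection{Basic Setting and Definitions}

We return to Problem~\ref{prob}. The role of the incidence constant
of~\cite{CL} is played by
\[
C_{\mathrm{in}}(\tau)=\max_{k\ne l}\ \mu_l\big(|h_{kl}|<\tau\big).
\]
Lemma~\ref{lem:polys} bounds it for every configuration of shapes:
\begin{equation}\label{eq:incidence}
C_{\mathrm{in}}(\tau)\le\psi_s(\tau/\rho).
\end{equation}
We distinguish the \emph{symmetric case}, where all sources are
symmetric, from the \emph{log-concave case}, where all are log-concave
of dimension at most $n$. Given $0<\eta<1$, we set $B_0=C$ in the first
case and $B_0=C(n\log(e/\eta))^{2\kappa s}$ in the second, with $C$
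sufficiently large.

\subsection{The Main Result}

The following two statements are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Apply CEC with $B\ge B_0$ to $N\ge CP^2\eta^{-3}$ points sampled as in
Problem~\ref{prob}. Fix $0<\tau\le1$ and let
\[
\alpha=\sqrt B\,\eps\,\tau^{-q}+C_{\mathrm{in}}(\tau).
\]
With probability at least $1-\eta$, the clustering error is at most
$C(\alpha+\eta)$.
\end{theorem}

\begin{corollary}\label{cor:main}
For all $0<\rho,\eta<1$ there is $\eps_0>0$, depending only on
$\rho$, $\eta$ and the model constants, with the following property.
Suppose that $\eps\le\eps_0$ in the symmetric case, or that
$\eps\le\eps_0\,n^{-\kappa s}$ in the log-concave case. Then CEC, with
$B=B_0$ and $N\ge CP^2\eta^{-3}$, has clustering error at most $\eta$
with probability at least $1-\eta$. For Gaussian sources one can take
$\eps_0=c\,\eta\,(\rho\,\eta^{\kappa s})^q$.
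\end{corollary}

In the symmetric case, for fixed $\eta$ and fixed model constants, the
sample size and the running time are therefore $D^{O(K\kappa s^2)}$.

\subsection{Interpretation of the Constant $\alpha$}

The first term of $\alpha$ measures the errors within clusters, and the
second measures the interaction between clusters. The threshold $\tau$
balances them and appears only in the analysis. No angle of
intersection, curvature bound or condition number enters either term.

\begin{example}\textbf{(Curved hypersurfaces).}
Let $\z$ be a standard Gaussian vector in $\R^{D-1}$. Let
$p_1,\dots,p_K$ be quadratic polynomials, with quadratic parts
$\langle\z,\mathbf A_k\z\rangle$, such that $\E p_k(\z)^2\le1$ and
$\E(p_k(\z)-p_l(\z))^2\ge\rho_0^2$ for $k\neq l$. Let $\mu_k$ be the
law of $(\z,p_k(\z))$ plus noise $N(0,\sigma^2\mathbf I_D)$, where
$\sigma\le1$. Put
\[
3h_{kl}(\x)=x_D-p_k(x_1,\dots,x_{D-1})+\sigma^2\tr\mathbf A_k .
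\]
Under $\mu_m$ this equals $p_m(\z)-p_k(\z)$ plus a term that has mean
zero given $\z$ and second moment at most $4\sigma^2$. So
\eqref{eq:separation} holds with $\kappa=s=2$, $\eps=\sigma$ and
$\rho=\rho_0/3$. CEC succeeds for a constant $\sigma$, although the
noise vectors have length about $\sigma\sqrt D$. The hypersurfaces may
be tangent, and the data may be transformed by an unknown invertible
affine map.
\end{example}

\begin{example}\textbf{(Flats).}
Let $\kappa=s=1$. For Gaussian distributions on flats, or uniform ones
on balls or boxes in flats, with Gaussian noise, a constant $\eps$ is
tolerated. If the $\mu_k$ are arbitrary log-concave measures, then
$\eps\le\eps_0/D$ is tolerated. The algorithm of~\cite{CL} applies to
more general measures, but it computes $N^{d+2}$ affinities, and the
constants in its analysis are exponential in $d$.
\end{example}

\begin{example}\textbf{(General configurations).}
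Fix shapes $\varphi_k(\operatorname{supp}\lambda_k)$, none of which
lies in the Zariski closure of another, and regular measures on them.
For some $s$ there are polynomials $h_{kl}\in\Pol_s$ that vanish on the
$k$th shape but not on the $l$th. Then \eqref{eq:separation} holds with
$\eps=0$ and some $\rho>0$. If Gaussian noise of size $\sigma$ is
added, one can take $\eps\to0$ as $\sigma\to0$ while $\rho$ stays
bounded below. Hence the error of CEC tends to zero in probability as
$\sigma\to0$ and $N\to\infty$ (for a suitable choice of $B$), whatever
the order of contact between the shapes.
\end{example}

\subsection{Outliers and Estimation of the Shapes}

The quadratic form $g\mapsto\norm g_{\mu_k}^2$ on $\Pol_s$ records the
least squares error of every equation of degree $s$ on the $k$th
cluster. Knowing it within a factor of two determines the best fitting
equations, up to a constant factor in their error. For Gaussian sources
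we can estimate these forms even from corrupted data, by combining CEC
with the robust covariance estimator of Kothari and Steurer~\cite{KS}
(see Appendix~\ref{app:robust}).

\begin{theorem}\label{thm:robust}
In Problem~\ref{prob}, suppose that the sources are Gaussian, that
$\Gamma=1$, and that each $\mu_k$ has a density. There are $\xi>0$,
depending only on the model constants, and $\eps_0>0$, depending also
on $\rho$, for which the following holds. Let $\eps\le\eps_0$ and
$N\ge(2D)^C$, and let an adversary inspect the sample and replace at
most $\xi N$ points. Then a polynomial-time algorithm returns, with
probability at least $0.9$ and up to the order of the clusters,
\begin{enumerate}
\item quadratic forms $Q_k$ such that
$\frac12\norm g_{\mu_k}^2\le Q_k(g)\le2\norm g_{\mu_k}^2$ for all
$g\in\Pol_s$;
\item a classifier that mislabels a new sample from $\mu$ with
probability at most
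\[
C\,(\eps/\rho)^{1/(\kappa s)}\sqrt{\log(\rho/\eps)} .
\]
\end{enumerate}
\end{theorem}

The outliers do not appear in the last bound. For flats it is linear in
$\eps$ up to the logarithmic factor. No classifier can do better than
linear, as two noisy lines crossing in the plane show.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that polynomials can be stably extrapolated within one
shape, at a cost independent of the dimension, and cannot be stably
extrapolated between shapes with different equations. Since stability
is a convex condition, nearly perfect affinities can be computed in
polynomial time. The result is theoretical, since the exponent and the
constants are large. Several questions remain.

\vskip .2cm\noindent{\bf Nested shapes:}
Condition~\eqref{eq:separation} is required for both orders of each
pair. This excludes a shape contained in another one, and in particular
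a shape in a dense background of uniform noise. We do not know how to
treat this case by extrapolation rules.

\vskip .2cm\noindent{\bf Log-concave sources:}
Does Theorem~\ref{thm:extrapolation} hold for all log-concave sources
with $B_1$ independent of $n$? If so, the factor $n^{-\kappa s}$ can be
removed from Corollary~\ref{cor:main}.

\vskip .2cm\noindent{\bf Many shapes:}
Our exponent is linear in $K$. The statistical query lower bound for
Gaussians near parallel hyperplanes~\cite{DKS} suggests that this is
unavoidable in general. It would be useful to know which arrangements
of curved shapes allow a smaller degree $r$.

\vskip .2cm\noindent{\bf Explicit constants:}
For spheres and rotation groups we obtain $\psi_t$ by compactness. An
explicit bound would make $\eps_0$ explicit for these sources as well.

\appendix
\section{Proofs}

\subsection{Joining Two Samples by a Torus}

\begin{lemma}\label{lem:torus}
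Let $\lambda$ be a symmetric source. There are an integer $J$, a random
vector $\theta\in[-\pi,\pi]^J$ and a random map
\[
\gamma(\mathbf t)=\mathbf u_0+\sum_{v=1}^J
(\mathbf u_v\cos t_v+\mathbf u'_v\sin t_v),\qquad\mathbf t\in\R^J,
\]
with two properties:
\begin{enumerate}
\item $\gamma(0)$ and $\gamma(\theta)$ are independent, each with law
$\lambda$;
\item given $\theta$, every translate $\gamma(\cdot+\mathbf t)$ has the
same law as $\gamma$.
\end{enumerate}
If $F$ is a polynomial of degree at most $R$, then
$F(\gamma(\mathbf t))=\sum_\omega c_\omega e^{\im\omega\cdot\mathbf t}$,
summed over $\omega\in\mathbb Z^J$ with $\norm\omega_1\le R$. Moreover,
\begin{equation}\label{eq:multiplier}
\E\Big|\sum_\omega m_\theta(\omega)\,c_\omega\Big|^2\le
A^2\norm F_\lambda^2
\end{equation}
for any numbers $m_\theta(\omega)$ that depend only on $\theta$ and
$\omega$ and have modulus at most $A$ for $\norm\omega_1\le R$.
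\end{lemma}

\begin{proof}
Consider first a single factor, and let $\z,\z'$ be independent samples
from it.

For a Gaussian factor take $\gamma(t)=\z\cos t+\z'\sin t$ and
$\theta=\pi/2$. A translation of $t$ rotates the pair $(\z,\z')$, which
preserves its law.

For a sphere write $\z'=\z\cos\theta+\mathbf u\sin\theta$, where
$0\le\theta\le\pi$ and $\mathbf u$ is a unit vector orthogonal to $\z$.
The pair $(\z,\mathbf u)$ is a uniformly distributed orthonormal frame,
independent of $\theta$. Take $\gamma(t)=\z\cos t+\mathbf u\sin t$. A
translation rotates the frame and preserves its law.

For $SO(n)$, the matrix $\z^{-1}\z'$ is independent of $\z$. Write it
as $\mathbf U\mathbf R(\theta)\mathbf U^T$, where $\mathbf U$ is
orthogonal and $\mathbf R(\mathbf t)$ is block diagonal, with plane
rotations by $t_1,\dots,t_{\lfloor n/2\rfloor}$ and a last entry $1$ if
$n$ is odd. Take
$\gamma(\mathbf t)=\z\mathbf U\mathbf R(\mathbf t)\mathbf U^T$. Given
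$(\mathbf U,\theta)$, a translation multiplies $\z$ on the right by a
fixed rotation, which preserves the Haar measure.

For a product, use independent constructions with separate variables
$t_v$. Each coordinate of $\gamma$ has frequencies of $\ell_1$ norm at
most one, which gives the expansion of $F\circ\gamma$. A translation by
$\mathbf t$ multiplies $c_\omega$ by $e^{\im\omega\cdot\mathbf t}$, so
property~2 implies that
$\E[c_\omega\overline{c_{\omega'}}\mid\theta]=0$ for
$\omega\ne\omega'$. The left side of~\eqref{eq:multiplier} is therefore
at most $A^2\sum_\omega\E|c_\omega|^2=A^2\,\E F(\gamma(0))^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:polys}}\label{app:polys}

Let $F$ have degree at most $R=\kappa t$ and $\norm F_\lambda=1$. We
first claim that, uniformly in $F$ and in the source $\lambda$,
\begin{equation}\label{eq:source}
\norm F_{\lambda,p}\le A(R,p),\qquad
\lambda(|F|\le\tau)\to0\quad\text{as }\tau\to0 .
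\end{equation}
For log-concave sources both statements are due to Carbery and
Wright~\cite{CW}, who bound the probability by an absolute constant
times $R\,\tau^{1/R}$.

For symmetric sources the first statement is hypercontractivity. Use
the Ornstein--Uhlenbeck operator on the Gaussian factors, and the
Laplacian divided by $n$ on $S^{n-1}$ and on $SO(n)$. Each satisfies a
logarithmic Sobolev inequality with an absolute
constant~\cite{BGL,Meckes}, and hence so does their sum on the product.
Each preserves the polynomials of degree at most $R$. Its eigenvalues
there are $O(R^2)$ in modulus, since those of the two Laplacians are
$O(R(R+n))$. The same bound holds for the sum, because the degrees in
the separate factors add up to at most $R$. Gross's theorem~\cite{BGL}
gives $\norm F_{\lambda,p}\le(p-1)^{O(R^2)}$. By the Paley--Zygmund
inequality, it follows that $\lambda(|F|\ge1/2)\ge c_R>0$.

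Suppose that the second statement fails. Then there are $\beta>0$,
sources $\lambda_m$ and normalized polynomials $F_m$ with
$\lambda_m(|F_m|\le1/m)\ge\beta$. Using Lemma~\ref{lem:torus}, define
random entire functions $G_m(u)=F_m(\gamma(u\theta))$, $u\in\mathbb C$.
Their laws are invariant under real translations. Since
$|\omega\cdot\theta|\le\pi R$, inequality~\eqref{eq:multiplier} gives
$\E|G_m^{(i)}(0)|^2\le(\pi R)^{2i}$, and so
\[
\E\sup_{|u|\le T}|G_m(u)|\le e^{\pi RT}\qquad\text{for all }T>0 .
\]
By the theorems of Montel and Prokhorov, a subsequence converges in
law, in the topology of locally uniform convergence, to a random entire
function $G$. The law of $G$ is also invariant under real translations.

The values $G_m(0)$ and $G_m(1)$ are independent. For each $\tau>0$,
the closed event $\{|G(0)|\le\tau,\ |G(1)|\ge1/2\}$ therefore has
probability at least $\beta c_R$. Letting $\tau\to0$ we get
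$\mathbb P(G(0)=0,\ G\not\equiv0)\ge\beta c_R$. On the other hand, by
invariance this probability equals
\[
\int_0^1\mathbb P\big(G(u)=0,\ G\not\equiv0\big)\di u .
\]
The integral is zero by Fubini's theorem, since a nonzero entire
function has countably many zeros. This contradiction
proves~\eqref{eq:source}.

Now apply~\eqref{eq:source} to a multiple of $f\circ\varphi$, assuming
as we may that $\norm f_\nu>0$. There is
$\tau_0=\tau_0(R,\Gamma)>0$ with
$\nu(|f|\le\tau_0\norm f_\nu)\le1/(2\Gamma)$. This event has
$\mu$-measure at most $1/2$, whence
$\norm f_\nu\le\sqrt2\,\tau_0^{-1}\norm f_\mu$. Together with
$\norm f_{\mu,p}\le\Gamma^{1/p}\norm f_{\nu,p}$, this gives part~1.
Part~2 follows from
$\mu(|f|\le\tau\norm f_\mu)\le
\Gamma\,\nu(|f|\le\tau\sqrt\Gamma\norm f_\nu)$.\qed

\subsection{Proof of Theorem~\ref{thm:extrapolation}}
\label{app:extrapolation}

Write $\nu=\varphi_*\lambda$ and $R=\kappa r$. It suffices to construct
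independent samples $\z,\z'$ from $\lambda$ and a random rule $L$ from
$\x=\varphi(\z)$ to $\y=\varphi(\z')$ with
$\E L(f)^2\le B'\norm f_\nu^2$, where $B'$ has the asserted size.
Indeed, put $L_{\x,\y}=\E[L\mid\x,\y]$. This is almost surely a rule
from $\x$ to $\y$, because such rules form a linear space determined by
$(\x,\y)$. On the exceptional null set we put $L_{\x,\y}=0$. Jensen's
inequality, the bound $\mu\le\Gamma\nu$ and Lemma~\ref{lem:polys} then
give~\eqref{eq:stable} with $B_1=CB'$, and with $B_1=B'$ if $\Gamma=1$.
If $L(1)\in[0,1]$, then the mean of $1-L_{\x,\y}(1)$ under
$\mu\times\mu$ is at most $\Gamma^2\,\E(1-L(1))$.

\subsubsection*{Symmetric sources}

Take $\gamma,\theta$ from Lemma~\ref{lem:torus}, and let
$\z=\gamma(0)$, $\z'=\gamma(\theta)$. Passing from $\z$ to $\z'$
multiplies the frequency $\omega$ by $e^{\im\omega\cdot\theta}$. We
replace this multiplier by a polynomial in $\omega$.

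List the integers as $y_0,y_1,y_2,\ldots=0,1,-1,2,-2,\ldots$, and put
$T_i(x)=\prod_{l<i}(x-y_l)$. For an integer $x$ we have $T_i(x)=0$
whenever $i>2|x|$. Newton's interpolation formula gives
\[
e^{\im x\theta_v}=\sum_{i\ge0}d_{v,i}\,T_i(x),\qquad x\in\mathbb Z .
\]
Here $d_{v,0}=1$, and $d_{v,i}$ is a divided difference over $i+1$
consecutive integers. Hence
$|d_{v,i}|=|e^{\im\theta_v}-1|^i/i!\le2^i/i!$. Multiply these
expansions over $v$ and keep the terms of total degree at most $j$:
\[
m_\theta(\omega)=\sum_{i_1+\dots+i_J\le j}\ \prod_{v=1}^J
d_{v,i_v}\,T_{i_v}(\omega_v).
\]
For $\omega\in\mathbb Z^J$, a term of the full product vanishes unless
$i_v\le2|\omega_v|$ for all $v$. This has two consequences. First, if
$\norm\omega_1\le\kappa s=j/2$, then no nonzero term was discarded, so
\begin{equation}\label{eq:reproduce}
m_\theta(\omega)=e^{\im\omega\cdot\theta}\qquad
\text{for }\norm\omega_1\le\kappa s .
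\end{equation}
Second, if $\norm\omega_1\le R$, then in a nonzero term $i_v$ can be
positive only on the support of $\omega$, which has at most $R$
elements. Also $|T_i(\omega_v)|\le(2R)^i$ for $i\le j$. The multinomial
theorem gives
\begin{equation}\label{eq:bounded}
|m_\theta(\omega)|\le\sum_{i=0}^j\frac{(4R^2)^i}{i!}\le e\,(2R)^{2j}
\qquad\text{for }\norm\omega_1\le R .
\end{equation}
This bound does not depend on $J$.

Define
\[
L(f)=\operatorname{Re}\Big[m_\theta(-\im\nabla_{\mathbf t})\,
f\big(\varphi(\gamma(\mathbf t))\big)\Big]_{\mathbf t=0}
=\operatorname{Re}\sum_\omega m_\theta(\omega)\,c_\omega ,
\]
where $c_\omega$ are the coefficients of $f\circ\varphi\circ\gamma$.
The differential operator has order at most $j$, so the chain rule
gives condition~(a) of Definition~\ref{def:rule}. If $g\in\Pol_s$, then
$g\circ\varphi$ has degree at most $\kappa s$, and
\eqref{eq:reproduce} gives $L(g)=g(\varphi(\gamma(\theta)))=g(\y)$.
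Thus $L$ is a rule of weight one. Finally, \eqref{eq:multiplier}
and~\eqref{eq:bounded} give
$\E L(f)^2\le e^2(2R)^{4j}\norm f_\nu^2$.

\subsubsection*{Log-concave sources}

Let $p$ be the upper semicontinuous density of $\lambda$, and let its
maximum $p_0$ be attained at $\z_*$. Put
$\Lambda=2\log(2\Gamma^2/\beta)>1$, and let $\mathcal E$ be the event
$p(\z')\ge e^{-\Lambda n}p_0$. By log-concavity,
$\sqrt{p_0\,p(\z)}\le p((\z+\z_*)/2)$, so
\[
\mathbb P(\mathcal E^c)\le e^{-\Lambda n/2}\int\sqrt{p_0\,p}
\le e^{-\Lambda n/2}\,2^n\le\beta/\Gamma^2 .
\]
Let $\z_t=(1-t)\z+t\z'$ and $0\le t\le t_0:=1/(2\Lambda n)$. On
$\mathcal E$ we have
$p(\z_t)\ge p(\z)^{1-t}p(\z')^t\ge e^{-1/2}p(\z)$. Given $\z'$
satisfying $\mathcal E$, the density of $\z_t$ is therefore at most
$(1-t)^{-n}e^{1/2}p\le e^2p$.

For $f\in\Pol_r$, the function $F(t)=f(\varphi(\z_t))$ is a polynomial
of degree at most $R$. Define
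\[
L(f)=\mathbf 1_{\mathcal E}\sum_{i=0}^{\kappa s}\frac{F^{(i)}(0)}{i!} .
\]
For $f\in\Pol_s$ the sum equals $F(1)=f(\y)$, so $L$ is a rule of
weight $\mathbf 1_{\mathcal E}$. All norms on univariate polynomials of
degree at most $R$ are equivalent. Rescaling $[0,t_0]$ to $[0,1]$, we
obtain
\[
\E L(f)^2\le C\,t_0^{-2\kappa s}\cdot\frac1{t_0}\int_0^{t_0}
\E\big[\mathbf 1_{\mathcal E}F(t)^2\big]\di t
\le C\,(\Lambda n)^{2\kappa s}\norm f_\nu^2 .
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:cross}}\label{app:cross}

The pairs that contain an ambiguous index contribute at most $2\zeta$.
Let $a\in\mathrm I_k$ and $b\in\mathrm I_l$ be unambiguous, with
$k\ne l$. Then $|H_k(\x_a)|\ge\tau^{K-1}$ and
$|h_{kl}(\x_b)|\ge\tau$. The polynomial
\[
h_{kl}\cdot\big(1-H_k/H_k(\x_a)\big)^{j+1}
\]
belongs to $\Pol_r$, and its derivatives of orders $0,\dots,j$ vanish
at $\x_a$. So $L_{ab}$ annihilates it. Expanding the power and using
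condition~(b), we find
\[
L_{ab}(1)\,h_{kl}(\x_b)=\sum_{i=1}^{j+1}(-1)^{i+1}\binom{j+1}{i}
\frac{L_{ab}(h_{kl}H_k^i)}{H_k(\x_a)^i}.
\]
Consequently,
\[
|L_{ab}(1)|\le\tau^{-q}\sum_{i=1}^{j+1}\binom{j+1}{i}
\big|L_{ab}(h_{kl}H_k^i)\big| .
\]
The polynomials on the right do not depend on $a$ or $b$. With
$N_k=|\mathrm I_k|$, the Cauchy--Schwarz inequality and~\eqref{eq:sdp}
give
\[
\frac1{N^2}\sum_{a\in\mathrm I_k,\,b\in\mathrm I_l}
\big|L_{ab}(h_{kl}H_k^i)\big|\le
\frac{\sqrt{N_kN_l}}{N}\,\sqrt B\,\widehat\eps .
\]
Summing over $i$ and over $k\ne l$, and using
$\sum_{k,l}\sqrt{N_kN_l}\le KN$, proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:perturbation}}
\label{app:perturbation}

Let $S$ be the number of ordered pairs $a\ne b$ within a common
cluster. By Assumption~\ref{ass}, the maximum in Step~2 is at least
$S-\beta N^2$, so $\sum_{a\ne b}W_{ab}\ge S-\beta N^2-1$. By
Proposition~\ref{prop:cross}, the entries between different clusters
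add up to at most $\chi N^2$. Since $0\le W_{ab}\le1$, the sum of
$|1-W_{ab}|$ within clusters is at most $\beta N^2+1+\chi N^2$. This
proves the first claim.

Denote the rows of the two matrices by $\W_a$ and $\widetilde\W_a$. In
each true cluster choose as a center the row that minimizes
$\norm{\W_a-\widetilde\W_a}_1$. By the triangle inequality these
centers have $K$-median cost at most $2\delta N^2$. Hence the centers
$\mathbf c(a)$ assigned in Step~4 have cost at most $12\delta N^2$, and
\[
\sum_a\norm{\widetilde\W_a-\mathbf c(a)}_1\le13\delta N^2 .
\]
Call $a$ bad if its term is at least $w_0N$, and good otherwise. At
most $13\delta N/w_0$ indices are bad. We may assume that
$13\delta<w_0^2$, and then every cluster contains a good index.
Distinct rows of $\widetilde\W$ are at distance at least $2w_0N$, so
good indices from different clusters have different centers. There are
only $K$ centers, so all good indices of one cluster share a center.
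Thus only bad indices are mislabeled.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}}\label{app:main}

Put $\eta_1=\eta/5$. Apply Theorem~\ref{thm:extrapolation} to each
$\mu_k$, with $\beta=\eta_1^2$ in the log-concave case, and choose the
constant in $B_0$ so that $B_0\ge4B_1$. For $a\ne b$ define
$L_{ab}=L_{\x_a,\x_b}$, using the family for $\mu_k$, if both points
come from $\mu_k$. Put $L_{ab}=0$ if they come from different
components. Then
\[
\E L_{ab}(f)^2\le B_1\sum_k\pi_k^2\norm f_{\mu_k}^2\le
B_1\norm f_\mu^2 .
\]
Almost surely these rules, and the evaluations at the data points,
vanish on the finite-dimensional space
$\{f\in\Pol_r:\norm f_\mu=0\}$. We regard them as vectors, using an
$L^2(\mu)$-orthonormal basis $f_1,\dots,f_{P'}$ of the quotient, where
$P'\le P$. In these coordinates
$\E L_{ab}L_{ab}^T\preceq B_1\mathbf I$, and so
$\E\norm{L_{ab}}^2\le B_1P$.

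Replace $L_{ab}$ by zero when $\norm{L_{ab}}^2>B_1P/\eta_1^2$. This
happens with probability at most $\eta_1^2$, and afterwards
$\E\norm{L_{ab}}^4\le B_1^2P^2/\eta_1^2$. We claim that for
$N\ge CP^2\eta^{-3}$ each of the following five events fails with
probability at most $\eta_1$.

\begin{enumerate}
\item \emph{The sum of $1-L_{ab}(1)$ within clusters is at most
$2\eta_1N^2$.} This sum is nonnegative and has mean at most
$2\eta_1^2N^2$, so Markov's inequality applies.

\item \emph{The matrix
$\mathbf U=\frac1{N(N-1)}\sum_{a\ne b}L_{ab}L_{ab}^T$ satisfies
$\mathbf U\preceq2B_1\mathbf I$.} Terms with disjoint pairs of indices
are independent, and each ordered pair meets at most $4(N-1)$ ordered
pairs. Therefore
\[
\E\norm{\mathbf U-\E\mathbf U}_{\mathrm F}^2\le
\frac4N\,\E\norm{L_{12}}^4\le\frac{4B_1^2P^2}{\eta_1^2N},
\]
and Chebyshev's inequality applies.

\item \emph{For all $f\in\Pol_r$,
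$\frac12\norm f_\mu^2\le M(f)\le2\norm f_\mu^2$.} By
Lemma~\ref{lem:polys} and $\pi_k\ge w$, we have
$\norm{f_i}_{\mu,4}\le C$. Each entry of the matrix of $M$ thus has
variance at most $C/N$. Its expected squared Frobenius distance from
$\mathbf I$ is at most $CP^2/N$, and we use Chebyshev's inequality
again.

\item \emph{The fraction of ambiguous indices is at most
$KC_{\mathrm{in}}(\tau)+\eta_1$.} The indices are ambiguous
independently, each with probability at most $KC_{\mathrm{in}}(\tau)$.

\item \emph{Every cluster has at least $wN/2$ points.} The sizes are
binomial with means at least $wN$.
\end{enumerate}

Suppose that all five events hold. By events 1--3,
Assumption~\ref{ass} is satisfied with $\beta=2\eta_1$. It remains to
bound the residual. The polynomial $h_{kl}H_k^i$ is a product of at
most $q$ of the polynomials in~\eqref{eq:separation}. Under $\mu_m$ all
the factors have norm at most one. One of them has norm at most $\eps$,
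namely $h_{kl}$ if $m=k$ and $h_{mk}$ otherwise. H\"older's inequality
and Lemma~\ref{lem:polys} with $p=2q$ give
$\norm{h_{kl}H_k^i}_{\mu_m}\le C\eps$ for every $m$. By event~3,
$\widehat\eps\le C\eps$. Theorem~\ref{thm:main} now follows from
Theorem~\ref{thm:perturbation} with $w_0=w/2$.

For the corollary, apply the theorem with $c\eta$ in place of $\eta$,
where $c$ is small. This changes only the constants in the bounds on
$N$ and $B_0$. By~\eqref{eq:incidence} we can choose $\tau$, depending
only on $\rho$, $\eta$ and the model constants, such that
$C_{\mathrm{in}}(\tau)\le c\eta$. Then choose $\eps_0$ such that
$\sqrt{B_0}\,\eps\,\tau^{-q}\le c\eta$ for all admissible $\eps$. For
Gaussian sources $\tau$ can be a constant multiple of
$\rho\,\eta^{\kappa s}$.\qed

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

We use the following case of the covariance estimation theorem
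of~\cite{KS}.

\begin{theorem}[Kothari and Steurer]\label{thm:KS}
For every $A\ge1$ there is $\xi_1>0$ with the following property. Let
$\mathbf v$ be a centered random vector in $\R^P$ with nonsingular
covariance $\Sigma$. Suppose that
$A(\E\langle\mathbf u,\mathbf v\rangle^2)^2-
\E\langle\mathbf u,\mathbf v\rangle^4$
is a sum of squares of polynomials in $\mathbf u$. Given at least
$(A+P)^{O(1)}$ samples, of which a fraction at most $\xi_1$ has been
replaced adversarially, a polynomial-time algorithm returns with high
probability a matrix $\widehat\Sigma$ with
$\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$.
\end{theorem}

We apply it to the vector of monomials of a data point, multiplied by
an independent random sign. Its covariance represents the squared $L^2$
norm on polynomials, which is nonsingular because the measures have
densities.

To check the hypothesis, recall that for polynomials $F$ of degree at
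most $R$ on the discrete cube, $9^R(\E F^2)^2-\E F^4$ is a sum of
squares in the coefficients of $F$~\cite{BBHKSZ}. The same holds for
Gaussian variables, by the central limit theorem and because the cone
of sums of squares of a given degree is closed. Take $R=\kappa r$.
Since $f\mapsto f\circ\varphi_k$ is linear,
$9^R\norm f_{\mu_k}^4-\norm f_{\mu_k,4}^4$ is a sum of squares in
$f\in\Pol_r$. So is
$w^{-1}\norm f_\mu^4-\sum_k\pi_k\norm f_{\mu_k}^4$, being a
nonnegative combination of the products
$\norm f_{\mu_k}^2\norm f_{\mu_l}^2$. Thus Theorem~\ref{thm:KS} applies
with $A=9^R/w$ to $\mu$ and to each $\mu_k$.

\emph{Clustering.} Take $\xi\le\xi_1$, estimate the form
$\norm f_\mu^2$ on $\Pol_r$ by Theorem~\ref{thm:KS}, and use the
estimate as $M$ in CEC. This provides event~3 of
Appendix~\ref{app:main}. The other four events concern the uncorrupted
sample. Give each replaced point the label of the point it replaced,
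and set to zero the rules that involve it. This keeps the family
feasible, increases $\beta$ by at most $2\xi$, and increases $\zeta$ by
at most $\xi$. By Theorem~\ref{thm:perturbation}, the clustering error
is at most $\delta'=C(\alpha+\eta+\xi)$. Choosing $\eta$, $\xi$, $\tau$
and then $\eps_0$ small, we arrange that
$\delta'+\xi\le w\min(\xi_1,1)/8$ and $\eps_0\le\rho/2$.

\emph{Estimation.} Let $N'=\lfloor wN/4\rfloor$. Given the labels, the
first $N'$ uncorrupted points of the $k$th true cluster are independent
samples from $\mu_k$. The first $N'$ points of the corresponding
computed cluster differ from them by at most
$(\delta'+\xi)N\le\xi_1N'$ replacements. Applying
Theorem~\ref{thm:KS} to these points, with monomials of degree at most
$s$, gives $Q_k$. The estimator is used $K+1$ times in all, so the
total probability of failure is at most $0.1$ for small $\eta$ and
large $C$.

\emph{Classification.} For $k\ne l$, let $g_{kl}$ minimize $Q_k(g)$
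subject to $Q_l(g)=1$. This is a generalized eigenvalue problem. Put
$u=\eps/\rho$. Comparison with $h_{kl}$ gives $Q_k(g_{kl})\le4u^2$, and
therefore
\[
\norm{g_{kl}}_{\mu_k}^2\le8u^2,\qquad
\norm{g_{kl}}_{\mu_l}^2\ge1/2 .
\]
Assign $\x$ to cluster $k$ if $|g_{kl}(\x)|<|g_{lk}(\x)|$ for all
$l\ne k$. At most one $k$ qualifies, and if none does we choose any
label. Let $T=Cu\,(\log(1/u))^{\kappa s/2}$. For a polynomial $F$ of
degree at most $\kappa s$ in Gaussian variables,
$\norm F_p\le(p-1)^{\kappa s/2}\norm F_2$. Markov's inequality with
$p=2+\log(1/u)$ then gives $\mu_k(|g_{kl}|>T)\le u$. By
Lemma~\ref{lem:polys}, $\mu_k(|g_{lk}|\le T)\le CT^{1/(\kappa s)}$. A
union bound over $l$ shows that a sample from $\mu_k$ is mislabeled
with probability at most $Cu^{1/(\kappa s)}\sqrt{\log(1/u)}$.\qed

\end{document}
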